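\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,{\rm d}}

\title[Ageing of the gamma-gamma distribution]{A short proof of the ageing classification of the gamma-gamma distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Answering a question from \cite{BPV11}, Baricz, Prabhu, Sahoo and Singh \cite{BPSS26} showed that the gamma-gamma distribution with shape parameters $a,b>0$ is never new better than used (NBU), and that it is new worse than used (NWU) exactly when $\min\{a,b\}\leq1$. We give a short proof of this classification which needs no asymptotics of Bessel functions. The positive assertion is one application of H\"older's inequality. Both negative assertions are read off from the rational function $(a+s)(b+s)/(ab(1+s))$, which is a quotient of two moments. For $\min\{a,b\}\leq 1$ we also reprove their theorem that the survival function is hyperbolically completely monotone and the hazard rate is a Stieltjes function, without quoting any theorem on generalized gamma convolutions.
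\end{abstract}

\maketitle

\section{\bf Introduction and Motivation}

For parameters $a,b,\alpha>0$, the gamma-gamma distribution, or $K$-distribution, has density
\begin{equation}\label{pdf}
f_{a,b,\alpha}(x)=\frac{2(ab/\alpha)^{\frac{a+b}{2}}}{\Gamma(a)\Gamma(b)}\,x^{\frac{a+b}{2}-1}K_{a-b}\left(2\sqrt{abx/\alpha}\right),\qquad x>0,
\end{equation}
and survival function $S_{a,b,\alpha}(x)=\int_x^\infty f_{a,b,\alpha}(t)\dd t$. Here $K_\nu$ is the modified Bessel function of the second kind. The family goes back to the model of Jakeman and Pusey \cite{JP76} for radar echoes from the sea. We are concerned with its behaviour as a lifetime distribution.

\begin{definition}
A positive random variable with survival function $S$ is called NBU if
\begin{equation}\label{nbu}
S(x+y)\leq S(x)S(y)\qquad\text{for all } x,y>0,
\end{equation}
and NWU if the reverse inequality holds for all $x,y>0$.
\end{definition}

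Thus a used NBU item is at most as likely as a new one to last a further $y$ units of time, and a used NWU item is at least as likely. Baricz, Ponnusamy and Vuorinen \cite{BPV11} asked whether the $K$-distribution is NBU. The complete answer is the main result of Baricz, Prabhu, Sahoo and Singh \cite[Theorems 2 and 3 and their alternative proof]{BPSS26}: {\em the $K$-distribution is never NBU, and it is NWU if and only if $\min\{a,b\}\leq1$, in which case it has a decreasing failure rate (DFR).}

Several proofs are given in \cite{BPSS26}. In each of them the negative assertions rest on asymptotics of $K_\nu$. The NBU property is excluded through the behaviour at infinity. The NWU property is excluded for $a,b>1$ through the behaviour at zero, where $a=b$ is a separate, logarithmic case.

In this note both analyses are replaced by one exact computation, whose only input is $\Gamma(s+1)=s\Gamma(s)$. We divide the $s$th moment of the equilibrium distribution by the $s$th moment of the distribution itself. The quotient is at most $1$ for positive $s$ under NBU, and for negative $s$ under NWU. But it is a rational function with a pole at infinity and, if $a,b>1$, another at $s=-1$. Moment inequalities for ageing classes are classical, see Marshall and Proschan \cite{MP72}, and so is their derivation from the equilibrium distribution, see for instance Mugdadi and Ahmad \cite{MA05}. Our observation is that, once negative orders are admitted, one such inequality settles both questions. For the positive assertion we use the classical fact that mixtures preserve log-convexity \cite{BMP63}, which also appears in \cite[Remark 6]{BPSS26}, and apply it to an explicit formula for the survival function.

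That formula also shortens the proof of the stronger result \cite[Theorem 5]{BPSS26}: if $\min\{a,b\}\leq1$, then the survival function is hyperbolically completely monotone and the hazard rate is a Stieltjes function. The original proof shows that a certain mixing law is a generalized gamma convolution. It relies on the corresponding facts for the beta prime and inverse gamma laws, on Bondesson's product theorem \cite{Bo15}, and on his characterization of the Laplace transforms of this class \cite{Bo92}. We use instead two short lemmas, proved in full below. They are special cases of results in \cite{Bo92}, and their method is due to Thorin and Bondesson.

Section 2 contains the product representation of the $K$-distribution, followed by tools which are needed only in Section 4. The classification is proved in Section 3 and the stronger monotonicity properties in Section 4. Section 5 is a summary.

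\section{\bf Preliminary Results}

The words increasing and decreasing are meant in the weak sense. We have $S_{a,b,\alpha}(x)=S_{a,b,ab}(abx/\alpha)$, and every property studied here is invariant under a change of scale. In the proofs we therefore take $\alpha=ab$, and we write
$$f=f_{a,b,\alpha},\qquad S=S_{a,b,\alpha},\qquad H=-\log S,\qquad h=H'=f/S.$$
Let $\gamma_p(x)=x^{p-1}e^{-x}/\Gamma(p)$, and let $U$ and $V$ be independent random variables with densities $\gamma_a$ and $\gamma_b$. As is well known, $X=UV$ has density $f$. Indeed, putting $v=t\sqrt x$ gives
\begin{equation}\label{product}
\int_0^\infty\gamma_a(x/v)\gamma_b(v)\frac{{\rm d}v}{v}
=\frac{x^{\frac{a+b}{2}-1}}{\Gamma(a)\Gamma(b)}\int_0^\infty t^{b-a-1}e^{-\sqrt x\,(t+1/t)}\dd t=f(x),
\end{equation}
because the last integral is the usual representation of $2K_{a-b}(2\sqrt x)$, see \cite[eq. 10.32.9]{NIST10}. This is all that Section 3 requires.

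We now prepare for Section 4. A smooth function $g$ on an open half-line is {\em completely monotone} if $(-1)^ng^{(n)}\geq0$ for all $n\geq0$. Products and convergent positive mixtures of such functions are completely monotone. By Bernstein's theorem \cite[Theorem 1.4]{SSV12}, the completely monotone functions on $(c,\infty)$ are exactly the Laplace transforms of positive measures on $[0,\infty)$ which converge there.

A continuous function $g:(0,\infty)\to(0,\infty)$ is {\em hyperbolically completely monotone} (HCM) if, for each $u>0$, the product $g(uv)g(u/v)$ is a completely monotone function of $w=v+1/v\in(2,\infty)$. Products of HCM functions are clearly HCM.

A {\em Stieltjes function} is a finite function on $(0,\infty)$ of the form
\begin{equation}\label{stieltjes}
x\mapsto\zeta+\int_{[0,\infty)}\frac{{\rm d}T(t)}{x+t},
\end{equation}
where $\zeta\geq0$ and $T$ is a positive measure. A {\em complete Bernstein function} is a finite function of the form
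$$x\mapsto\eta+\zeta x+\int_0^\infty(1-e^{-xs})m(s)\dd s,$$
where $\eta,\zeta\geq0$ and $m$ is completely monotone. It is a {\em Thorin--Bernstein function} if $sm(s)$ is completely monotone, a condition which implies the one on $m$. We put $\Omega=\mathbb{C}\setminus(-\infty,0]$ and quote the following textbook form of the Nevanlinna--Pick representation \cite[Theorem 6.2]{SSV12}.

\begin{lemma}\label{pick}
For $g:(0,\infty)\to[0,\infty)$ the following conditions are equivalent.
\begin{enumerate}
\item[\bf a.] $g$ is a complete Bernstein function.
\item[\bf b.] $g(x)/x$ is a Stieltjes function.
\item[\bf c.] $g$ extends holomorphically to $\Omega$, and $\operatorname{Im}g(z)\geq0$ for $\operatorname{Im}z>0$.
\end{enumerate}
\end{lemma}

In \cite{SSV12} condition {\bf c} also asks for a finite limit $g(0^+)$. This is automatic, since {\bf c} forces $g'\geq0$ on $(0,\infty)$.

The next lemma is a special case of the stability of HCM functions under multiplicative convolution \cite[p. 68]{Bo92}. The proof is Bondesson's hyperbolic substitution.

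\begin{lemma}\label{mix}
If $g:(0,\infty)\to(0,1]$ is HCM and $G$ has density $\gamma_p$, where $p>0$, then $k(x)=\E[g(x/G)]$ is an HCM function with values in $(0,1]$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{mix}]
Clearly $k$ is continuous with values in $(0,1]$. Fix $u>0$. The substitution $s=r\rho$, $t=r/\rho$ gives
$$k(uv)k(u/v)=\int_0^\infty\!\!\int_0^\infty g\left(\frac{uv}{s}\right)g\left(\frac{u}{vt}\right)\gamma_p(s)\gamma_p(t)\dd s\dd t=\frac{2}{\Gamma(p)^2}\int_0^\infty r^{2p-1}I_r\dd r,$$
where
$$I_r=\int_0^\infty g\left(\frac ur\cdot\frac v\rho\right)g\left(\frac ur\cdot\frac\rho v\right)e^{-r(\rho+1/\rho)}\frac{{\rm d}\rho}{\rho}.$$
Fix $r$. By Bernstein's theorem, for $\rho\neq v$ the product of the two values of $g$ equals $\int e^{-\lambda(v/\rho+\rho/v)}\dd\mu(\lambda)$, with a positive measure $\mu$ on $[0,\infty)$ depending only on $u/r$. Hence $I_r$ is the $\mu$-integral of
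$$\int_0^\infty e^{-(r+\lambda/v)\rho-(r+\lambda v)/\rho}\,\frac{{\rm d}\rho}{\rho}=\int_0^\infty e^{-\tau-(r^2+\lambda^2+r\lambda w)/\tau}\,\frac{{\rm d}\tau}{\tau},$$
where $\tau=(r+\lambda/v)\rho$ and $w=v+1/v$. The right-hand side is completely monotone in $w$. Therefore so are $I_r$ and $k(uv)k(u/v)$.
\end{proof}

Our last lemma is the easy step of the representation theorem \cite[Theorem 5.3.1]{Bo92}, see also \cite{Bo79}. It is easy because we assume the holomorphic extension, which in our application is visible from \eqref{product}.

\begin{lemma}\label{circle}
If an HCM function $g$ extends holomorphically to $\Omega$, then $g$ has no zeros in $\Omega$, and $\operatorname{Im}\left(-zg'(z)/g(z)\right)\geq0$ for $\operatorname{Im}z>0$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{circle}]
Fix $u>0$. For $w\in\mathbb{C}\setminus(-\infty,-2]$ the two roots $v,1/v$ of $v+1/v=w$ lie in $\Omega$, so $\Phi(w)=g(uv)g(u/v)$ is well defined and continuous. It is holomorphic for $w\neq2$, where the roots are distinct, and hence also at $w=2$. Its Taylor series at $3$ is
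$$\Phi(w)=\sum_{n\geq0}c_n(3-w)^n,\qquad|w-3|<5,$$
with $c_0>0$ and $c_n\geq0$ because $g$ is HCM. Thus $\Phi$ is positive and decreasing on $(-2,2]$. Since $g(\bar z)=\overline{g(z)}$, we have $|g(ue^{i\theta})|^2=\Phi(2\cos\theta)$, which is positive for $|\theta|<\pi$ and increasing for $0<\theta<\pi$. It remains to note that, with $z=ue^{i\theta}$,
\[\frac{\partial}{\partial\theta}\log|g(z)|=\operatorname{Im}\left(-\frac{zg'(z)}{g(z)}\right).\qedhere\]
\end{proof}

\section{\bf NBU and NWU classification of the $K$-distribution}

We begin with the positive half of the classification. None of the lemmas above is used in this section.

\begin{theorem}\label{positive}
Let $a,b,\alpha>0$ with $\min\{a,b\}\leq1$. Then $S_{a,b,\alpha}$ is log-convex, and the $K$-distribution is DFR and NWU.
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{positive}]
By symmetry we may assume that $a\leq1$. For $x\geq0$,
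\begin{equation}\label{gammatail}
S_U(x):={\rm P}(U>x)=\int_0^\infty\gamma_a(u+x)\dd u=e^{-x}\,\E\left[(1+x/U)^{a-1}\right],
\end{equation}
and therefore
\begin{equation}\label{tail}
S(x)=\E\left[S_U(x/V)\right]=\E\left[e^{-x/V}\left(1+\frac{x}{UV}\right)^{a-1}\right].
\end{equation}
The expression in the last bracket is log-convex in $x\in[0,\infty)$, hence so is $S$, by H\"older's inequality. Thus $H$ is concave with $H(0)=0$. So $h=H'$ decreases and $H(x+y)-H(x)\leq H(y)$, which is the NWU property.
\end{proof}

The two negative assertions have a common proof.

\begin{theorem}\label{negative}
For all $a,b,\alpha>0$ the $K$-distribution is not NBU. If $a,b>1$, then it is not NWU either.
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{negative}]
For $s>-\min\{a,b\}$ we have
$$\E[X^s]=\E[U^s]\,\E[V^s]=\frac{\Gamma(a+s)\Gamma(b+s)}{\Gamma(a)\Gamma(b)}.$$
In particular $\int_0^\infty S(y)\dd y=\E[X]=ab$. Let $Y$ have the equilibrium density $S(y)/(ab)$. For $s>-1$, Tonelli's theorem gives $\int_0^\infty y^sS(y)\dd y=\E[X^{s+1}]/(s+1)$. Hence
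\begin{equation}\label{ratio}
R(s):=\frac{\E[Y^s]}{\E[X^s]}=\frac{(a+s)(b+s)}{ab\,(1+s)},\qquad s>-\min\{1,a,b\}.
\end{equation}

If $X$ is NBU, then integrating \eqref{nbu} over $y>0$ gives ${\rm P}(Y>x)\leq{\rm P}(X>x)$ for all $x>0$. As $x^s$ increases in $x$ for $s>0$, it follows that $R(s)\leq1$ for all $s>0$. But $R(s)\to\infty$ as $s\to\infty$.

If $a,b>1$ and $X$ is NWU, the same integration gives ${\rm P}(Y>x)\geq{\rm P}(X>x)$. As $x^s$ decreases in $x$ for $s<0$, it follows that $R(s)\leq1$ for $-1<s<0$. But $R(s)\to\infty$ as $s\downarrow-1$.
\end{proof}

The classification is now proved. The same arguments give a little more.

\begin{remark}
The proof of Theorem \ref{negative} uses only the integrated forms of \eqref{nbu} and of its reverse. So it also excludes the weaker properties ``NBU in expectation'', for all $a,b>0$, and ``NWU in expectation'', for $a,b>1$. For $a,b>1$ these are the properties refuted by asymptotics in the first proof of \cite[Theorem 3]{BPSS26}. Moreover, for $a\leq1$, H\"older's inequality applied to $f(x)=\E[\gamma_a(x/V)/V]$ shows that the density is log-convex, which by symmetry gives \cite[Theorem 1]{BPSS26}.
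\end{remark}

\begin{remark}
Theorems \ref{positive} and \ref{negative} extend to a product of $n\geq2$ independent gamma variables with shapes $a_1,\dots,a_n>0$. Such a product is never NBU, and it is NWU if and only if $\min_ja_j\leq1$. Indeed, \eqref{tail} holds for every positive $V$ independent of $U$, and \eqref{ratio} becomes
$$R(s)=\frac1{1+s}\prod_{j=1}^n\left(1+\frac{s}{a_j}\right),\qquad s>-\min\{1,a_1,\dots,a_n\}.$$
\end{remark}

\section{\bf Hyperbolic complete monotonicity of the survival function}

We now return to \eqref{gammatail} and \eqref{tail}, with Lemma \ref{mix} in place of H\"older's inequality. In the next theorem the sufficiency of $\min\{a,b\}\leq1$ is \cite[Theorem 5]{BPSS26}, and its necessity comes from Theorem \ref{negative}.

\begin{theorem}\label{hcm}
Let $a,b,\alpha>0$. Each of the following statements holds if and only if $\min\{a,b\}\leq1$.
\begin{enumerate}
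\item[\bf a.] The survival function $S$ is HCM.
\item[\bf b.] $H=-\log S$ is a Thorin--Bernstein function (and so a complete Bernstein function).
\item[\bf c.] The hazard rate $h$ is a Stieltjes function.
\item[\bf d.] The Mills ratio $1/h$ is a complete Bernstein function.
\item[\bf e.] $H(x)/x$ is a Stieltjes function.
\end{enumerate}
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{hcm}]
Suppose first that $\min\{a,b\}\leq1$, say $a\leq1$. The functions $e^{-x}$ and $(1+x)^{a-1}$ take values in $(0,1]$. They are HCM, since for them $g(uv)g(u/v)$ equals $e^{-uw}$ and $(1+u^2+uw)^{a-1}$, respectively. By \eqref{gammatail} and Lemma \ref{mix}, $S_U$ is HCM. By \eqref{tail} and Lemma \ref{mix} again, $S$ is HCM. Thus {\bf a} holds.

The following implications are valid for all $a,b>0$.

{\bf a $\Rightarrow$ c.} Since $\operatorname{Re}\sqrt z>0$ on $\Omega$, formula \eqref{product} extends $f$ holomorphically to this simply connected domain, and $S(z)=S(1)-\int_1^zf(t)\dd t$ extends $S$. By Lemma \ref{circle}, the function $zh(z)=-zS'(z)/S(z)$ satisfies condition {\bf c} of Lemma \ref{pick}. Hence $h$ is a Stieltjes function.

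{\bf c $\Rightarrow$ d.} By \eqref{stieltjes}, either $h$ is a positive constant, or $\operatorname{Im}h(z)$ and $\operatorname{Im}z$ have strictly opposite signs for all nonreal $z$. In both cases $1/h$ satisfies condition {\bf c} of Lemma \ref{pick}.

{\bf c $\Rightarrow$ b $\Rightarrow$ e.} Write $h$ in the form \eqref{stieltjes}. Then $h(x)=\zeta+\int_0^\infty e^{-xs}\kappa(s)\dd s$, where $\kappa(s)=\int e^{-st}\dd T(t)$ is completely monotone. Since $H(0)=0$, integration gives
$$H(x)=\zeta x+\int_0^\infty(1-e^{-xs})\frac{\kappa(s)}{s}\dd s.$$
This is {\bf b}, and {\bf b} implies {\bf e} by Lemma \ref{pick}.

Finally, each of {\bf d} and {\bf e} makes $H(x)/x=\int_0^1h(tx)\dd t$ decreasing. Then
$$H(x+y)=x\,\frac{H(x+y)}{x+y}+y\,\frac{H(x+y)}{x+y}\leq H(x)+H(y),$$
so $X$ is NWU, and $\min\{a,b\}\leq1$ by Theorem \ref{negative}.
\end{proof}

\section{\bf Summary}

The ageing classification of the gamma-gamma distribution, due to Baricz, Prabhu, Sahoo and Singh, follows from two identities. Formula \eqref{tail} gives the DFR and NWU properties when $\min\{a,b\}\leq1$. Formula \eqref{ratio} excludes NBU for all parameters and NWU when $a,b>1$. The Bessel function enters only in identifying the distribution as a product, and the cases $a=b$ and $\min\{a,b\}=1$ need no separate treatment. For $\min\{a,b\}\leq1$, the first identity and two short arguments of Thorin--Bondesson type also give the hyperbolic complete monotonicity of the survival function, together with its consequences for the hazard rate and the Mills ratio.

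\end{document}
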